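# Hidden Shrinkage and a Phase Transition in the Convex Relaxation of Tyler's Structured Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study COCA, the convex relaxation of Tyler's structured estimator due to Soloveychik and Wiesel, when the dimension $p$ grows with the number of samples $n$. We consider well-conditioned shape matrices with $O(p)$ linear parameters, e.g., Toeplitz or banded, and find the leading term of the error for every polynomial sample size. This term is deterministic. COCA shrinks toward the identity with intensity $p/(n+p)$, and the relaxation adds an explicit bias of order $\sqrt{\log n/n}$. Unless the shape is close to the identity, COCA is therefore inconsistent for $n=O(p)$, and it loses to the projection of Tyler's estimator by an unbounded factor. We also prove that the relaxed constraints become active in a phase transition at $n\asymp p^{4/3}$, and we compute its profile.

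## I. Introduction

Covariance estimation in heavy-tailed populations is a basic task in statistical signal processing. When the dimension is large, a robust estimator must be combined with prior structure. The relevant performance measure is then the error when the dimension and the sample size are both large. In this paper we determine that error for a convex estimator designed for such problems.

The standard robust estimator of shape is due to Tyler [2]. Its likelihood is not convex, which makes linear structure hard to impose. Soloveychik and Wiesel [1] applied the Generalized Method of Moments (GMM) to Tyler's equation and relaxed it to a semidefinite program, named COCA. They proved that COCA equals Tyler's estimator in the unstructured case, and that it is consistent in fixed dimension. In their experiments with $p=10$ it outperformed the projection of Tyler's estimator. Later approaches include majorization-minimization [3] and an efficient two-step estimator [4]. To our knowledge, the error of structured COCA has not been analyzed in growing dimension.

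A separate line of work treats high dimensions. Error bounds for the unstructured Tyler estimator were obtained in [5], [6] and made optimal in [7], and its spectrum was found in [8]. Deliberate shrinkage toward the identity was studied in [9]–[11]. In econometrics, Han and Phillips [12] showed that with many moment conditions the noise in the GMM objective can displace its minimizer. The first bias term below is an instance of their phenomenon. These works do not cover COCA, which optimizes over $n$ additional weights subject to $n$ matrix inequalities.

In the present work we ask what COCA estimates in high dimensions, and what role its matrix inequalities play. We obtain three results. First, we give an asymptotically exact formula for the error. Second, we show that the projection estimators avoid this error, and that its second term is caused by the relaxation. Third, we find the fraction of active inequalities. For sample sizes between $p^{1+\epsilon}$ and $p^{4/3-\epsilon}$ none is active, so COCA is exactly a linear least squares fit.

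We first describe the model, the performance bound and the existing estimators. We then state the results and discuss the choice of norm. The longer proofs are collected in the Appendix.

We write $\langle A,B\rangle=\operatorname{Tr}(AB)$ for Hermitian matrices, and $\tau(B)=\operatorname{Tr}(B)/p$. The Frobenius and Euclidean norms are denoted by $\|\cdot\|$, and the operator norm by $\|\cdot\|_{\rm op}$. For $v\in\mathbb R^n$, $\bar v$ is the average of the entries. Products and functions of vectors are entrywise, and $z_+=\max(z,0)$. The standard normal density and distribution function are $\varphi$ and $\Phi$. For random quantities, $O$ and $o$ are understood in probability as $p\to\infty$, and $\tilde O(z)$ means $O(z\log^Cp)$. Such bounds are uniform in the sample index, and for matrices they refer to the Frobenius norm. "With high probability" means with probability tending to one.

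## II. Model and Problem Formulation

### A. Samples

We observe $n$ independent centered complex generalized elliptical vectors with shape matrix $\Theta_0$ and no atom at zero. All the estimators below are invariant to rescaling of the individual samples. We may therefore take
$$x_i=\Theta_0^{1/2}u_i,\qquad i=1,\dots,n,$$
where the $u_i$ are independent and uniform on the unit sphere of $\mathbb C^p$.

### B. Structure

Let $\mathcal L$ be a real linear space of Hermitian matrices containing $I$, and let $\Pi$ be the orthogonal projector onto it. The structure set is
$$\mathcal S'=\{\Theta\in\mathcal L:\ \Theta\succeq0,\ \operatorname{Tr}\Theta=p\}.$$
Throughout, we assume that for a fixed constant $K$
$$\Theta_0\in\mathcal S',\qquad K^{-1}I\preceq\Theta_0\preceq KI,\qquad \dim\mathcal L\le Kp,\qquad 1\le n\le p^K.\tag{1}$$
This covers Toeplitz, circulant and diagonal matrices, and banded matrices of fixed bandwidth. Constants $C$ may depend on $K$. We put
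$$\gamma=p/n,\qquad m_2=\tau(\Theta_0^2),\qquad m_{-1}=\tau(\Theta_0^{-1}).$$
Both moments lie in $[1,K]$. If $D$ is traceless and $z\in\mathbb R$, then $z=\tau(D+z\Theta_0)$, and hence
$$\|D\|+\sqrt p\,|z|\le C\|D+z\Theta_0\|.\tag{2}$$

### C. Problem

Under (1), we seek the leading term of the error of COCA and the number of its active constraints. An estimator is called consistent if its error is $o(\sqrt p)$, that is, negligible relative to $\|\Theta_0\|$.

## III. Performance Bounds

Our benchmark is the Cramér–Rao bound (CRB). By [1, Sec. III], the Fisher information of one sample in a traceless direction $D\in\mathcal L$ is
$$\frac p{p+1}\,\big\|\Theta_0^{-1/2}\big(D-\tau(\Theta_0^{-1}D)\Theta_0\big)\Theta_0^{-1/2}\big\|^2 .$$
By (2) this is at least $\|D\|^2/C$. Thus for $n$ samples
$$\operatorname{Tr}(\mathrm{CRB})\le Cp/n.\tag{3}$$

## IV. Existing Solutions

For $w\in\mathbb R^n$ and $\Theta\succeq0$ define
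$$M(w)=\gamma\sum_{i=1}^n w_ix_ix_i^H,\qquad h_i(\Theta)=\max\{z:\ \Theta\succeq z\,x_ix_i^H\}.$$
For $\Theta\succ0$ we have $h_i(\Theta)=1/(x_i^H\Theta^{-1}x_i)$. In particular, $h_i(\Theta_0)=1$.

### A. Convex Projection

Tyler's estimator solves $\Theta=M(h(\Theta))$. For $n>p$ it exists and is unique up to scale, almost surely. The sample covariance of the normalized data is $M(w)$ with $w_i=\|x_i\|^{-2}$. The projection method scales one of these matrices to trace $p$ and projects it onto $\mathcal S'$ in the Frobenius norm.

### B. GMM and COCA

GMM minimizes $\|\Theta-M(h(\Theta))\|$ over positive definite $\Theta\in\mathcal S'$. COCA is the relaxation
$$\min_{\Theta\in\mathcal S',\,w}\ \|\Theta-M(w)\|\quad\text{subject to}\quad 0\le w_i\le h_i(\Theta),\quad i=1,\dots,n.\tag{4}$$
This is the program of [1] with $d_i=pw_i$, where we allow zero weights so that the minimum is attained. Its feasible set is convex. Except in Section V-D we use the Frobenius norm, as do the main experiments of [1]. All statements apply to every minimizer $(\widehat\Theta,\widehat w)$.

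## V. COCA in High Dimensions

### A. Bias

Define
$$\alpha=\frac p{n+p},\qquad \beta=\frac{m_2\sqrt{n\log n}}{n+p},\qquad \rho=\alpha+\beta .$$

**Theorem 1.** *Under (1),*
$$\widehat\Theta-\Theta_0=\alpha\,(I-\Theta_0)+\beta\,\big(\Pi(\Theta_0^{-1})-m_{-1}\Theta_0\big)+o(\rho\sqrt p).\tag{5}$$
*For $n\le p^{7/5}$ we have the sharper estimate*
$$\widehat\Theta=\frac{n\Theta_0+pI}{n+p}+\tilde O(1).$$

*Proof.* See Appendices B and C. ∎

Although COCA has no regularization parameter, it acts as if $p$ white samples had been added to the data. The second term of (5) takes over at $n\asymp p^2/\log p$.

Informally, the two terms arise as follows. With all weights equal to $c$, the squared objective is about $\|\Theta-c\Theta_0\|^2+c^2p^2/n$. Under the trace constraint this is smallest at $c=n/(n+p)$ and $\Theta=c\Theta_0+(1-c)I$. The relaxation also lets the program lower the weights of the samples most correlated with the noise. For large $n$ it can afford roughly $\sqrt n$ of them, and their correlations lie $\sqrt{\log n}$ standard deviations above the mean. Moving $\Theta$ toward $\Pi(\Theta_0^{-1})$ creates more room for this selection.

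**Corollary 1.** *Assume $\liminf m_2>1$. Then*
$$\|\widehat\Theta-\Theta_0\|\ge(1-o(1))\,\rho\sqrt{p\,(m_2-1)}.$$
*COCA is consistent if and only if $n/p\to\infty$. For $n\ge p$ there is a constant $c_0>0$ such that, with high probability,*
$$\|\widehat\Theta-\Theta_0\|^2\ge c_0\Big(\frac{p^2}n+\log n\Big)\operatorname{Tr}(\mathrm{CRB}).$$

*Proof.* Let $B$ be the sum of the two main terms in (5). It is traceless, so
$$\langle I-\Theta_0,B\rangle=\alpha p(m_2-1)+\beta p(m_{-1}m_2-1)\ge\rho p(m_2-1).$$
Since $\|I-\Theta_0\|^2=p(m_2-1)$, the Cauchy–Schwarz inequality gives the first claim. The others follow from $\|B\|\le C\rho\sqrt p$ and (3). ∎

### B. Comparison with the Existing Solutions

The next result shows that this error is avoidable.

**Theorem 2.** *Fix $\epsilon>0$. Under (1), each of the following estimators has error $o(\rho\sqrt p)$:*

1. *the projected sample covariance of the normalized data, if $n\to\infty$ and $n\le p^{7/5}$;*
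2. *the projected Tyler estimator, if $n\ge p^{1+\epsilon}$;*
3. *any minimizer of the unrelaxed GMM objective, if $n\log p/p^2\to\infty$.*

*Proof.* See Appendix D. ∎

Under the assumption of Corollary 1, each of these errors is negligible compared with that of COCA. The ranking observed in [1] for $p=10$ is thus reversed in high dimensions. Part 3 shows that the $\sqrt{\log n/n}$ term is a cost of the relaxation.

### C. Tightness

Call the $i$-th constraint active if $\widehat w_i=h_i(\widehat\Theta)$. Without structure, all constraints are active as soon as $n>p$ [1, Theorem 1]. Structure changes this threshold. Let
$$\psi(z)=\varphi(z)-z\,(1-\Phi(z)),$$
which is a decreasing bijection of $\mathbb R$ onto $(0,\infty)$.

**Theorem 3.** *Assume (1) and $n\ge p^{1+\epsilon}$ for a fixed $\epsilon>0$.*

1. *Suppose that*
$$\frac{m_{-1}}{m_2}\cdot\frac{p^2}{n^{3/2}}\to\lambda\in[0,\infty].$$
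*Then the fraction of active constraints converges in probability to $\Phi(\psi^{-1}(\lambda))$. The limit is $0$ for $\lambda=\infty$ and $1$ for $\lambda=0$.*

2. *If $n\le p^{4/3-\epsilon}$, then with high probability no constraint is active, and COCA is the unique solution of the least squares problem*
$$\min\big\{\|\Theta-M(w)\|:\ \Theta\in\mathcal L,\ \operatorname{Tr}\Theta=p,\ w\in\mathbb R^n\big\}.\tag{6}$$

*Proof.* See Appendix E. ∎

For example, half of the constraints are active at $n\sim(2\pi)^{1/3}(m_{-1}/m_2)^{2/3}p^{4/3}$. In the range of part 2, the semidefinite program reduces to one linear system. Far above the transition almost all constraints are active, yet by Theorem 2 the remaining ones suffice to separate COCA from GMM.

### D. Choice of Norm

The spectral and trace norms were also considered in [1]. Passing to them does not restore consistency.

**Proposition 1.** *Assume (1), $\liminf m_2>1$, $n\to\infty$ and $n=o(p)$. Then COCA with the spectral norm is inconsistent. If $\limsup m_{-1}<2$, so is COCA with the trace norm.*

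*Proof.* See Appendix F. ∎

In the same regime the projected sample covariance is consistent, by Theorem 2.

## VI. Conclusion

We determined the leading error of COCA for well-conditioned linear structures with $O(p)$ parameters. It consists of a shrinkage toward the identity and a selection bias due to the relaxation. We also located the transition in the active constraints at $n\asymp p^{4/3}$.

The shrinkage is a plausible explanation for the errors below the CRB reported in [1] at small sample sizes, although our asymptotic results do not prove this for $p=10$. Exact error formulas for other norms, and for structures with further inequality constraints, remain open.

## Appendix

Convergence in probability can be checked along subsequences, so we treat different ranges of $n$ separately. Inequalities between random quantities are asserted with high probability.

### A. Preliminary Estimates

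Put $y_i=\Theta_0^{-1/2}u_i$ and $a_i(B)=y_i^HBy_i$. Since $y_i^Hx_i=1$, every $\Theta\succeq0$ satisfies
$$h_i(\Theta)\le a_i(\Theta)=1+a_i(\Theta-\Theta_0).\tag{7}$$
Let $\Lambda=\Theta_0^{-1/2}\Theta\Theta_0^{-1/2}-I$. From $1/z\ge2-z$ and $(I+\Lambda)^{-1}=I-\Lambda+\Lambda(I+\Lambda)^{-1}\Lambda$ we get
$$h_i(\Theta)\ge a_i(\Theta)-2\|\Lambda u_i\|^2\qquad\text{if }\|\Lambda\|_{\rm op}\le1/2.\tag{8}$$

Define
$$A_i=x_ix_i^H-\frac{\Theta_0}p,\qquad \mathcal Av=\sum_iv_iA_i,\qquad G_{ij}=\langle A_i,A_j\rangle,\qquad b_i=\sum_{j\ne i}G_{ij},$$
$$Z=\gamma\mathcal A\mathbf 1,\qquad \sigma=\frac{m_2\sqrt n}p,\qquad \omega=\frac1{\sqrt p}+\frac{\sqrt n}p .$$
The $A_i$ are independent, centered and bounded, and $M(v)=\bar v\,\Theta_0+\gamma\mathcal Av$. Note that $\gamma\sigma\sqrt n=m_2$.

We use two inequalities from [14]. For independent $d\times d$ matrices $T_i\succeq0$, and for independent centered Hermitian $d\times d$ matrices $S_i$,
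$$\mathbb E\Big\|\sum T_i\Big\|_{\rm op}\le2\Big\|\sum\mathbb ET_i\Big\|_{\rm op}+C\log(2d)\,\mathbb E\max_i\|T_i\|_{\rm op},\tag{9}$$
$$\mathbb E\Big\|\sum S_i\Big\|_{\rm op}^2\le C\log^2(2d)\Big(\Big\|\sum\mathbb ES_i^2\Big\|_{\rm op}+\mathbb E\max_i\|S_i\|_{\rm op}^2\Big).\tag{10}$$

The next lemma collects standard estimates. The matrix $G$ also appears in ellipsoid fitting, and a sharper bound on it for real isotropic samples is given in [13]. The decoupling argument follows [15].

**Lemma 1.**

1. *If $B_i$ is Hermitian and independent of $u_i$, then $u_i^HB_iu_i=\tau(B_i)+\tilde O(1/p)\|B_i\|$ and $\|B_iu_i\|^2=\tilde O(1/p)\|B_i\|^2$. In particular, $\operatorname{Tr}A_i$ and $G_{ii}-1$ are $\tilde O(p^{-1/2})$.*
2. *$\|Z\|=O(p/\sqrt n)$, $\|\Pi Z\|=O(\sqrt\gamma)$ and $\gamma\|b\|=O(1)$.*
3. *$\|\Pi\mathcal A\|_{\rm op}=\tilde O(\omega)$, $\|\mathcal A\|_{\rm op}=\tilde O(1+\omega)$ and $\|\sum u_iu_i^H\|_{\rm op}=\tilde O(1+n/p)$. If $n\le p^2$, then $\|G-I\|_{\rm op}=\tilde O(\omega)$.*
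4. *Uniformly in $v\in\mathbb R^n$, $\ \|\gamma\Pi\mathcal Av\|^2\le\tilde O(\gamma)\,\overline{v^2}+\tilde O(\sqrt p)\,\big(\overline{|v|}\big)^2$.*
5. *Uniformly in $B\in\mathcal L$, $\ a_i(B)=\tilde O(p^{-1/2})\|B\|$ and $\|a(B)-\tau(\Theta_0^{-1}B)\mathbf 1\|=\tilde O(\omega)\|B\|$.*

*Proof.* Write $B^\circ=B-\tau(B)I$, with eigenvalues $\mu_j$. Then $u^HB^\circ u$ is distributed as $\sum\mu_jE_j/\sum E_j$, where the $E_j$ are independent standard exponentials. This ratio is independent of its denominator. Bernstein's inequality and a second moment computation give, for $q\ge2$,
$$\big(\mathbb E|u^HB^\circ u|^q\big)^{1/q}\le\frac{Cq\|B\|}p,\qquad \operatorname{Cov}(u^HB_1u,u^HB_2u)=\frac{\langle B_1^\circ,B_2^\circ\rangle}{p(p+1)}.\tag{11}$$
A union bound proves part 1. By (11), the covariance operator of $A_i$ has norm $O(p^{-2})$. Part 2 follows by taking second moments.

Applying (11) to an orthonormal basis of $\mathcal L$ gives $\|\Pi A_i\|^2=\tilde O(1/p)$. The first three bounds of part 3 now follow from (9), applied to the rank one operators generated by $\Pi A_i$, $A_i$ and $u_i$.

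For the last bound, let $T$ be a uniformly random set of indices. The off-diagonal part of $G$ is four times the average over $T$ of its $T\times T^c$ block, padded with zeros. Given $T$ and the samples in $T^c$, the rows of this block are independent. Their second moment matrices have norm at most $Cp^{-2}\|G_{T^c\times T^c}\|_{\rm op}$. By (11), their largest squared length has expectation $\tilde O(n/p^2)$. For $n\le p^2$, (9) therefore bounds the expected squared operator norm of the block by $\tilde O(n/p^2)$. The diagonal of $G$ is covered by part 1.

For $i\ne j$, conditioning on $u_i$ gives $\langle\Pi A_i,\Pi A_j\rangle=\langle\Pi A_i,A_j\rangle=\tilde O(p^{-3/2})$. Expanding the square proves part 4. Finally,
$$a_i(B)=\tau(\Theta_0^{-1}B)+\langle\Pi(y_iy_i^H-\Theta_0^{-1}/p),B\rangle .$$
The bounds on $\Pi A_i$ and $\Pi\mathcal A$ hold equally with $y_i$ in place of $x_i$, which proves part 5. ∎

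The scores $b_i$ determine which weights are lowered. We need both their bulk and their upper tail.

**Lemma 2.** *Let $n\ge p$ and $t=\sqrt{\log n}$.*

1. *The empirical distribution function of the $b_i/\sigma$ converges to $\Phi$ uniformly, in probability. For fixed $z$, $\overline{(b/\sigma-z)_+}\to\psi(z)$.*
2. *$\overline{(b/\sigma-t)_+}=O(n^{-1/2})$.*
3. *Fix $0<\delta<1/2$ and let $\nu=\lceil n^{1/2+\delta/4}\rceil$. With high probability there is a set $F$ of $\nu$ indices such that $b_i\ge(1-\delta)\sigma t$ on $F$, and $\|\sum_{i\in F}A_i\|^2=\tilde O(\nu+\nu^2/p^2)$.*

*Proof.* Let $B_i=(\Theta_0^{1/2}A_i\Theta_0^{1/2})^\circ$, so that $G_{ij}=u_j^HB_iu_j$. We have $B_i=\Theta_0u_iu_i^H\Theta_0+O(p^{-1/2})$. Hence $\|B_i\|=m_2+\tilde O(p^{-1/2})$ and $\langle B_1,B_2\rangle=o(1)$.

*Part 1.* Given $u_1,u_2$, the pair $(b_1,b_2)/\sigma$ is a sum of $n-2$ independent centered vectors, plus a negligible term involving $G_{12}$. By (11), the summands have third absolute moments $O(n^{-3/2})$, and their total covariance tends to the identity. By Lyapunov's theorem the pair converges to two independent standard normals. By exchangeability, the empirical distribution function at each point has mean tending to $\Phi$ and variance tending to zero. Monotonicity gives uniformity. The second claim follows because $\overline{b^2}/\sigma^2=O(1)$.

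*Part 2.* With high probability $\|B_i\|\le m_2+p^{-1/4}$ for all $i$. For any such $u_i$, (11) gives
$$\log\mathbb E\big[e^{tb_i/\sigma}\mid u_i\big]\le\tfrac12t^2\big(1+O(p^{-1/4})\big)+O(t^3/\sqrt n)=\tfrac12t^2+o(1).$$
Now use $(z-t)_+\le e^{t(z-t)}$ and Markov's inequality.

*Part 3.* Let $T$ consist of the first $\lceil n^{1-\delta/8}\rceil$ indices, and put $W=\sum_{j\notin T}B_j$. By Bernstein's inequality, for $i\in T$,
$$b_i=u_i^HWu_i+\tilde O(\sqrt{|T|}/p)=u_i^HWu_i+o(\sigma).$$
The cross terms in $\|W\|^2$ are uncorrelated and have variance $O(p^{-2})$, so $\|W\|^2=(1+o(1))\,nm_2^2$. Since $\|\mathbb EB_j^2\|_{\rm op}=O(1/p)$, (10) gives $\|W\|_{\rm op}=\tilde O(\sqrt{n/p})$.

Condition on such a $W$, with eigenvalues $\mu_j$, and put $S=\sum\mu_jE_j/\|W\|$. Since $\sum\mu_j=0$ and $t\|W\|_{\rm op}/\|W\|\to0$, we have $t^{-2}\log\mathbb Ee^{\theta tS}\to\theta^2/2$ for every real $\theta$. By the Gärtner–Ellis theorem [16], this implies $t^{-2}\log\mathbb P(S\ge zt)\to-z^2/2$ for every $z>0$. Take $z=1-\delta/2$, and note that $\sum E_j\le p+p^{3/4}$ outside an event of probability $e^{-\sqrt p/C}$. We obtain
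$$\pi:=\mathbb P\big(u_i^HWu_i\ge(1-3\delta/4)\sigma t\mid W\big)\ge n^{-1/2+7\delta/16-o(1)}.$$
These events are conditionally independent for $i\in T$, and $|T|\pi/\nu\to\infty$. Let $F$ be the first $\nu$ indices at which they occur.

Given $W$ and the indicators of these events, the $A_i$ with $i\in F$ are independent and identically distributed. By Hölder's inequality and (11) with $q=\log n$, their mean has norm at most $C\pi^{-1/q}q/p=\tilde O(1/p)$. The second moment of their sum is therefore $\tilde O(\nu+\nu^2/p^2)$. ∎

### B. Moderate Sample Sizes

Let $c=n/(n+p)$, so that $1-c=c\gamma$, and put $\Theta_c=c\Theta_0+(1-c)I$. The pair $(\Theta_c,c\mathbf 1)$ is feasible, because $\Theta_c\succeq c\Theta_0\succeq c\,x_ix_i^H$. For $n\le p^{8/5}$, Lemma 1(3) gives
$$\|V-\gamma\mathcal Ae\|^2\ge\big(1-\tilde O(\omega)\big)\big(\|V\|^2+\gamma^2\|e\|^2\big)\qquad\text{for all }V\in\mathcal L,\ e\in\mathbb R^n.\tag{12}$$

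**Lemma 3.** *Let $n\le p^{8/5}$, and let $(\widehat\Theta,\widehat w)$ solve (4) or (6). Put*
$$D=\widehat\Theta-\Theta_c,\qquad e=\widehat w-c\mathbf 1,\qquad V=D-\bar e\,\Theta_0 .$$
*Then $\|V\|+\gamma\|e\|=\tilde O(1)$. If $p^{1+\epsilon}\le n\le p^{7/5}$, then $\|V\|=o(1)$. The bounds on $\|V\|$ also hold for $\|D\|$ and $\sqrt p\,|\bar e|$.*

*Proof.* The last assertion is (2). Let $(\Theta_c,w')$ be any feasible pair with $\overline{w'}=c$, and put $e'=\widehat w-w'$. Its residual is $R'=\Theta_c-M(w')=c\gamma I-\gamma\mathcal Aw'$. The optimal residual is $\widehat R=R'+V-\gamma\mathcal Ae'$.

Optimality over a convex set gives $\|\widehat R-R'\|^2\le-\langle R',\widehat R-R'\rangle$. Using (12) and $\operatorname{Tr}V=-\gamma\sum e_i'$, we obtain
$$\tfrac12\big(\|V\|^2+\gamma^2\|e'\|^2\big)\le\gamma^2g^Te'+\langle\gamma\Pi\mathcal Aw',V\rangle,\qquad g_i=c+c\operatorname{Tr}A_i-(Gw')_i.\tag{13}$$

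First take $w'=c\mathbf 1$. Then $g_i=-cb_i+\tilde O(cp^{-1/2})$, so $\gamma\|g\|=\tilde O(1+c\sqrt\gamma)$. Also $\|\gamma\Pi\mathcal Aw'\|=O(c\sqrt\gamma)$. Since $c\sqrt\gamma\le1/2$, the first claim follows.

Now let $p^{1+\epsilon}\le n\le p^{7/5}$, so that $p^{-2/5}\le\gamma\le p^{-\epsilon}$. By (7), (8), Lemma 1 and the first claim, both $h_i(\Theta_c)$ and $a_i(\widehat\Theta)$ equal
$$c+\gamma m_{-1}+O(\gamma^2)+\tilde O(p^{-1/2}).\tag{14}$$
Take $w'=c\mathbf 1+(1-\delta)(e-\bar e\mathbf 1)$ with $\delta=p^{-\epsilon/10}$. The errors in (14) and $|\bar e|$ are $o(\delta\gamma)$. Thus $0\le\widehat w_i\le a_i(\widehat\Theta)$ implies $0\le w_i'\le h_i(\Theta_c)$, and the pair is feasible.

For this choice $e'=\delta e+(1-\delta)\bar e\mathbf 1$, and
$$\gamma\|e'\|=\tilde O(\delta+\sqrt\gamma),\qquad \gamma\|g\|=\tilde O(1),\qquad \|\gamma\Pi\mathcal Aw'\|=\tilde O(\sqrt\gamma+\omega).$$
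Hence (13) reads $\|V\|^2\le o(1)(1+\|V\|)$. ∎

### C. Proof of Theorem 1

For $n\le p^{7/5}$ we have $\beta=o(\alpha)$ and $\alpha\sqrt p\ge p^{1/10}/2$, so Lemma 3 proves both statements. Assume from now on that $n\ge p^{7/5}$, and put
$$\eta=\gamma\sigma t=m_2\sqrt{\frac{\log n}n},\qquad N=\rho\sqrt p,\qquad X_\star=\gamma I+\eta\,\Pi(\Theta_0^{-1}).$$
Then $\rho\sim\gamma+\eta=O(p^{-2/5})$, $\eta\sqrt p\to0$ and $\|X_\star\|=O(N)$. Since $N^2\ge\gamma\log n/C$, we also have $\sqrt\gamma=o(N)$.

*Step 1: change of variables.* For a feasible pair $(\Theta,w)$ define
$$\Delta=\Theta-\Theta_0,\qquad v=\mathbf 1-w,\qquad X=\Delta+\bar v\,\Theta_0,\qquad Y=X+\gamma\mathcal Av.$$
The residual is $Y-Z$. Therefore
$$\|\Theta-M(w)\|^2=\|Z\|^2-\|X_\star\|^2+\|Y-X_\star\|^2+2\langle Y,X_\star-Z\rangle.\tag{15}$$

All estimates in Steps 1 and 2 are uniform over feasible pairs. Let $a=a(\Delta)$ and $s=v+a$. By (7), $s_i\ge0$, and clearly $v_i\le1$. By (2) and Lemma 1(5),
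$$\overline{a^2}=O(\|X\|^2/p),\qquad \bar s=\tau(\Theta_0^{-1}X)+\tilde O(\|X\|/p),\qquad \overline{|v|}\le\bar s+\overline{|a|}=O(\|X\|/\sqrt p).\tag{16}$$
Since $-a_i\le v_i\le1$, we have $v_i^2\le|v_i|+a_i^2$. Lemma 1(4) then gives
$$\|\Pi Y-X\|=\|\gamma\Pi\mathcal Av\|=o(N+\|X\|).\tag{17}$$

*Step 2: a lower bound on the last term of (15).* We have
$$\langle X,X_\star\rangle=p\gamma\bar v+p\eta\,\tau(\Theta_0^{-1}X),\qquad \langle X,Z\rangle=O(\sqrt\gamma)\|X\|.$$
By Lemma 1(1), $\langle A_i,X_\star-Z\rangle=-\gamma-\gamma b_i+\tilde O(\rho/\sqrt p)$. Multiply this by $\gamma v_i$ and sum over $i$. The terms $p\gamma\bar v$ cancel, and (16) yields
$$\langle Y,X_\star-Z\rangle=p\eta\,\tau(\Theta_0^{-1}X)-p\gamma\,\overline{vb}+o(N)\|X\|.\tag{18}$$

By the Cauchy–Schwarz inequality, $p\gamma\,\overline{ab}=O(\sqrt\gamma)\|X\|$. Using (16) again, the right side of (18) equals
$$p\gamma\,\overline{s\,(\sigma t-b)}+o(N)\|X\|.$$
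Here $0\le s_i\le1+\tilde O(\|X\|/\sqrt p)$, and Lemma 2(2) gives $p\gamma\,\overline{(b-\sigma t)_+}=O(\gamma)$. Consequently
$$\langle Y,X_\star-Z\rangle\ge-o(N)\,(N+\|X\|).\tag{19}$$

*Step 3: a nearly optimal pair.* Let $r=\tau(X_\star)=\gamma+\eta m_{-1}$, and put
$$\Theta_\star=(1-r)\Theta_0+X_\star,\qquad s_\star=\tau(\Theta_0^{-1}X_\star)=\gamma m_{-1}+\eta\|\Pi(\Theta_0^{-1})\|^2/p .$$
Since $I\in\mathcal L$, we have $\|\Pi(\Theta_0^{-1})\|^2\ge pm_{-1}^2$, so $s_\star\asymp\rho$. The matrix $\Theta_\star-\Theta_0$ is deterministic, with operator norm $o(1)$ and Frobenius norm $O(N)$. Thus $\Theta_\star\in\mathcal S'$, and (7), (8) and Lemma 1(1) give
$$h_i(\Theta_\star)=1-r+s_\star+o(\rho).$$

Fix $0<\delta<1/2$. We construct weights that are feasible at $\Theta_\star$ and have $\bar v=r$, so that $X=X_\star$, and such that
$$\|Y-X_\star\|=o(N),\qquad \langle Y,X_\star-Z\rangle\le(C\delta+o(1))N^2.\tag{20}$$

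If $\eta=o(\gamma)$, take $v=r\mathbf 1$. Then $Y-X_\star=rZ=o(N)$. Both $p\eta s_\star$ and $p\gamma r\bar b=O(p\rho/\sqrt n)$ are $o(N^2)$, so (18) gives (20).

Otherwise we may assume $\gamma=O(\eta)$. Then $p$ and $n\rho$ are $O(\sqrt{n\log n})$. With $F$ and $\nu$ from Lemma 2(3), take
$$v_i=r+(1-\delta)s_\star\Big(\frac n\nu\,\mathbf 1_{\{i\in F\}}-1\Big).$$
The weights satisfy $w_i\le1-r+(1-\delta)s_\star\le h_i(\Theta_\star)$. They are positive because $n\rho/\nu\to0$. Moreover,
$$\|Y-X_\star\|\le C\rho\|Z\|+\frac{C\rho p}\nu\Big\|\sum_{i\in F}A_i\Big\|=N\cdot\tilde O\Big(\sqrt\gamma+\sqrt{p/\nu}+p^{-1/2}\Big)=o(N),$$
$$p\gamma\,\overline{vb}\ge(1-\delta)^2p\eta s_\star-O(p\rho/\sqrt n).$$
Again (18) gives (20).

*Step 4: conclusion.* Compare a minimizer with the pair of Step 3. By (15), (19) and (20), the minimizer satisfies
$$\|Y-X_\star\|^2\le C\delta N^2+o(N)(N+\|X\|).$$
By (17), $\|X-X_\star\|\le\|Y-X_\star\|+o(N+\|X\|)$. These two bounds first give $\|X\|=O(N)$. Since $\delta$ is arbitrary, they then give
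$$X=X_\star+o(N),\qquad \|Y\|=O(N),\qquad \overline{|v|}=O(\rho).\tag{21}$$
Finally, $\Delta=X-\tau(X)\Theta_0$, $\gamma\sim\alpha$ and $\eta\sim\beta$. This proves (5). ∎

### D. Proof of Theorem 2

The projections of $B$ and of $\Pi B$ onto $\mathcal S'$ coincide, and projection onto a convex set is nonexpansive. In parts 1 and 2 it therefore suffices to bound $\Pi(B-\Theta_0)$, where $B$ is the unstructured estimator. For any weights,
$$\Pi\big(M(\mathbf 1-v)-\Theta_0\big)=\Pi Z-\bar v\,\Theta_0-\gamma\Pi\mathcal Av.\tag{22}$$
We continue to write $N=\rho\sqrt p$.

*Part 1.* Here $v_i=1-\|x_i\|^{-2}=\tilde O(p^{-1/2})$. By Lemma 1, (22) is $O(\sqrt\gamma)+\tilde O(1)=o(N)$.

*Part 2.* Scale Tyler's estimator $\Theta$ so that $\Lambda=\Theta_0^{-1/2}\Theta\Theta_0^{-1/2}-I$ is traceless. Put
$$a_i=u_i^H\Lambda u_i\ge-1,\qquad v_i=1-h_i(\Theta),\qquad s_i=v_i+a_i\ge0,\qquad Z_0=\gamma\sum u_iu_i^H-I.$$
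Tyler's equation reads $I+\Lambda=\gamma\sum(1+a_i-s_i)u_iu_i^H$. Its trace gives $\bar v=0$ and $p\bar s=p\bar a=\langle\Lambda,Z_0\rangle$. Its inner product with $\Lambda$ gives
$$\|\Lambda\|^2=\langle\Lambda,Z_0\rangle+p\,\overline{a^2}-p\,\overline{sa}\le2\langle\Lambda,Z_0\rangle+p\,\overline{a^2}.$$
Lemma 1(3), applied with the identity as the shape, gives $p\,\overline{a^2}=\tilde O(\gamma+1/p)\|\Lambda\|^2$. Hence $\|\Lambda\|=O(\|Z_0\|)=O(p/\sqrt n)$, the rate known in the real case [6], [7].

It follows that $\bar s=O(\gamma)$ and $\overline{a^2}=\tilde O(\gamma^2+1/n)=\tilde O(\rho^2)$. As in Step 1, $\overline{|v|}$ and $\overline{v^2}$ are $\tilde O(\rho)$. By Lemma 1(4), (22) is $o(N)$. Since $I\in\mathcal L$, this also gives $\tau(\Theta)=1+o(\rho)$, so rescaling to trace $p$ preserves the bound.

*Part 3.* Now $\gamma=o(\rho)$ and $N\to0$. A GMM minimizer $\Theta$ gives a feasible pair $(\Theta,h(\Theta))$ whose objective is at most $\|Z\|$, the value at $\Theta_0$. In the notation of Appendix C, (19) yields
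$$\|Y\|^2\le2\langle Y,Z\rangle\le2\langle Y,X_\star\rangle+o(N)(N+\|X\|).$$
Together with (17), this gives $\|X\|+\|Y\|=O(N)$.

All constraints hold with equality, so (8) and Lemma 1(3) give $\bar s=\tilde O(N^2/p)=o(\rho)$. By (16) and (17),
$$\langle Y,X_\star\rangle=p\gamma\bar v+p\eta\bar s+o(N^2)=o(N^2).$$
Hence $Y$, $X$ and $\Delta$ are all $o(N)$. ∎

### E. Proof of Theorem 3

*Part 1.* Let $\widehat R=\widehat\Theta-M(\widehat w)$, and put
$$h_i=h_i(\widehat\Theta),\qquad q_i=\widehat w_i+\gamma^{-1}x_i^H\widehat Rx_i,\qquad q_0=\gamma^{-1}\tau(\Theta_0\widehat R).$$
Optimality in the coordinate $w_i$ says that $\widehat w_i$ is the point of $[0,h_i]$ closest to $q_i$.

For $n\le p^{8/5}$ we have $\widehat R=c\gamma I+V-\gamma\mathcal A\widehat w$ in the notation of Lemma 3. Therefore
$$q_i=q_0-cb_i+c(\operatorname{Tr}A_i+1-G_{ii})+\gamma^{-1}\langle A_i,V\rangle-((G-I)e)_i .$$
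Lemmas 1 and 3 give
$$\|q-q_0\mathbf 1+b\|=\gamma^{-1}\tilde O(\sqrt\gamma+\omega)=o(\sigma\sqrt n).\tag{23}$$

*The range $n\le p^{7/5}$.* By Lemma 3, $\|D\|=o(1)$. Thus $\widehat\Theta\succ0$, and (8) applies to it. By Lemma 1(3), the average of $\|\Lambda u_i\|^2$ is $\tilde O(\gamma^2+1/p)$. With (14) this gives
$$\overline{|h-c-\gamma m_{-1}|}=o(\gamma),\qquad \overline{h-\widehat w}=\gamma m_{-1}+o(\gamma).\tag{24}$$

We have $h_i-\widehat w_i=(h_i-q_i)_+-(-q_i)_+$, and we claim that the last term is negligible on average. Both $\overline{e^2}$ and $\overline{(q-q_0)^2}$ tend to zero. Some index therefore has $q_i\ge\widehat w_i\ge3/4$ and $|q_i-q_0|\le1/4$, so $q_0\ge1/2$. It follows that $(-q_i)_+\le2(q_i-q_0)^2$, whose average is $O(\sigma^2)=o(\sigma)$.

Put $\xi=(q_0-c-\gamma m_{-1})/\sigma$. By (23) and (24),
$$h_i-q_i=b_i-\sigma\xi+\zeta_i,\qquad \overline{|\zeta|}=o(\gamma+\sigma),\tag{25}$$
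and hence
$$\overline{(b/\sigma-\xi)_+}=\frac{\gamma m_{-1}}\sigma+o\Big(1+\frac\gamma\sigma\Big).\tag{26}$$
The $i$-th constraint is active exactly when $h_i-q_i\le0$. Note also that $\gamma m_{-1}/\sigma\to\lambda$. There are three cases.

- If $0<\lambda<\infty$, then (26), Lemma 2(1) and monotonicity give $\xi\to\psi^{-1}(\lambda)$. By (25), the active fraction tends to $\Phi(\psi^{-1}(\lambda))$.
- If $\lambda=0$, the same argument gives $\xi\to+\infty$, and the fraction tends to one.
- If $\lambda=\infty$, then $\overline{|b|}=o(\gamma)$, so (26) gives $-\sigma\xi=(1+o(1))\gamma m_{-1}$. By (25), the fraction tends to zero.

*The range $n\ge p^{7/5}$.* Here $\lambda=0$. By (21), the fraction of zero weights tends to zero. Every other inactive index satisfies $q_i=\widehat w_i$. By Lemma 2(1), it suffices to show that $q-\widehat w+b$ is a constant vector up to an average absolute error $o(\sigma)$.

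For $n\le p^{8/5}$ this follows from (23) and $\overline{|v|}=O(\rho)=o(\sigma)$. For $n\ge p^{8/5}$, use $\widehat R=Y-Z$ to write
$$q_i-\widehat w_i+b_i=q_0-G_{ii}+\gamma^{-1}\langle A_i,Y\rangle.$$
Here $G_{ii}=1+o(\sigma)$. By (21), $\|\mathcal A\|_{\rm op}\|Y\|=\tilde O((1+\omega)\rho\sqrt p)=o(1)$. The last term thus has root mean square $o(1/(\gamma\sqrt n))=o(\sigma)$.

*Part 2.* By (12), problem (6) has a unique solution $(\Theta,w)$. Denote its residual by $R$. It suffices to prove that $\Theta\succ0$ and $0<w_i<h_i(\Theta)$ for all $i$. The first fact follows from Lemma 3. In the present range $\omega=O(\sigma)$ and $\tilde O(\sigma)=o(\gamma)$.

Let $\Theta^{(i)}$ and $R^{(i)}$ be the solution and the residual of (6) with $w_i$ fixed at zero. They are independent of $u_i$. Let $P_i$ be the projector onto the orthogonal complement of the space spanned by the traceless matrices of $\mathcal L$ and the $x_jx_j^H$ with $j\ne i$. The normal equations give
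$$R=R^{(i)}-\gamma w_iP_i(x_ix_i^H),\qquad \gamma w_i\|P_i(x_ix_i^H)\|^2=x_i^HR^{(i)}x_i .\tag{27}$$
The squared norm in (27) is at most $\|x_i\|^4$, and by (12) it is at least $1-\tilde O(\sigma)$. It is therefore $1+\tilde O(\sigma)$.

Comparison with $\Theta_0$ and unit weights for $j\ne i$ shows that $\|R^{(i)}\|\le\|Z\|+K\gamma=O(p/\sqrt n)$. Lemma 1(1) and (27) now give
$$x_i^HR^{(i)}x_i=\tau(\Theta_0R^{(i)})+\tilde O(\gamma\sigma)=\tau(\Theta_0R)+\tilde O(\gamma\sigma)(1+|w_i|).$$
Thus $w_i(1+\tilde O(\sigma))=\gamma^{-1}\tau(\Theta_0R)+\tilde O(\sigma)$. Since $\bar w=c+o(p^{-1/2})$, averaging shows that
$$w_i=c+\tilde O(\sigma)=c+o(\gamma)\qquad\text{for all }i.$$

By (2), (12) and (27), $\|\Theta-\Theta^{(i)}\|=O(\gamma)$. Decompose
$$\Theta-\Theta_0=(\Theta-\Theta^{(i)})+(\Theta^{(i)}-\Theta_c)+(\Theta_c-\Theta_0).$$
The outer terms have operator norm $O(\gamma)$. The middle term is independent of $u_i$ and has norm $o(1)$. By Lemma 1(1), $\|\Lambda u_i\|^2=O(\gamma^2)+\tilde O(1/p)$. Then (8) and (14) give
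$$h_i(\Theta)\ge c+\gamma m_{-1}-o(\gamma)>w_i>0\qquad\text{for all }i.\qquad∎$$

### F. Proof of Proposition 1

*Spectral norm.* The pair $(I,0)$ is feasible and has objective $1$. Hence $\widehat\Theta\preceq I+M(\widehat w)$, so at most $n$ eigenvalues of $\widehat\Theta$ exceed one. By the Hoffman–Wielandt inequality,
$$\|\widehat\Theta-\Theta_0\|^2\ge\|(\Theta_0-I)_+\|^2-K^2n.$$
The right side is of order $p$, because $\operatorname{Tr}(\Theta_0-I)_+=\frac12\operatorname{Tr}|\Theta_0-I|\ge p(m_2-1)/(2K)$.

*Trace norm.* Let $U=[u_1,\dots,u_n]$. For deterministic Hermitian $B$ of bounded operator norm and $n=o(p)$,
$$\|U^HBU-\tau(B)I\|_{\rm op}=o(1).\tag{28}$$
For Gaussian columns with covariance $I/p$, this follows from Bernstein's inequality and a net of size $e^{O(n)}$. Normalization changes each column by a factor $1+o(1)$.

Let $\Theta_1=(I+\Theta_0)/2$ and $\vartheta=\tau(\Theta_1^{-1}\Theta_0)$. The identity
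$$\frac{2z}{1+z}=\frac{1+z}2-\frac{(z-1)^2}{2(1+z)}$$
gives $\vartheta\le1-(m_2-1)/(2+2K)$. By (28), $\Theta_1\succeq\kappa\sum x_ix_i^H$ with $\kappa=1/\vartheta-o(1)$. Since $\gamma\ge1$, the weights $w_i=\kappa/\gamma$ are feasible at $\Theta_1$. Their residual is positive semidefinite, so the optimal value is at most $p-n/\vartheta+o(n)$.

Now put $Q=\big(\max_j\|x_j\|^2\big)\sum y_iy_i^H$. By (28), $\|Q\|_{\rm op}=m_{-1}+o(1)\le2$, so $\|I-Q\|_{\rm op}\le1$. Also $x_i^H(I-Q)x_i\le0$ for every $i$. With $\Delta=\widehat\Theta-\Theta_0$, the optimal value is therefore at least
$$\langle I-Q,\widehat\Theta-M(\widehat w)\rangle\ge p-(1+o(1))\,n\,\big(1+\overline{a(\Delta)}\big).$$
Comparing the two bounds gives $\overline{a(\Delta)}\ge1/\vartheta-1-o(1)$. On the other hand, Lemma 1(2) with $y_i$ in place of $x_i$ gives $|\overline{a(\Delta)}|\le(K+o(1))\|\Delta\|/\sqrt p$. Thus $\|\Delta\|/\sqrt p$ stays bounded away from zero. ∎
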